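# A SUPERPOLYNOMIAL LOWER BOUND FOR SIMPLEX PATHS IN GENERALIZED LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We study pivoting through feasible bases when the largest of finitely many linear ratios is minimized over a polyhedron. For infinitely many $n$, we construct a program over a simplex, with $n$ variables and at most $5n^2$ ratios, in which every such path from a given vertex to an optimal solution takes at least $n^{\log_3 n}$ pivots. In a second family the primal and the dual both need superpolynomially many pivots from given starting solutions, provided that the dual objective never falls below its starting value.

*Key words:* Fractional Programming, Simplex Method, Hirsch Conjecture, Duality.

## 1. Introduction

Our subject is the generalized linear fractional program

$$\text{(P)}\qquad v(P)=\operatorname{Inf}\{r(x)\mid x\in K\},\qquad r(x)=\operatorname*{Max}_{1\le i\le p}\frac{f_i(x)}{g_i(x)},$$

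where $K$ is a polyhedron and $f_i,g_i$ are affine. It goes back to von Neumann's growth model [17], and it can be solved to a prescribed accuracy by polynomial interior-point methods [15].

Crouzeix, Ferland and Schaible [7] showed that much of linear programming survives in (P). There is a dual program with the same value, that value is attained in the dual whenever it is finite, and complementary slackness holds. They obtained this without an analogue of the Charnes–Cooper transformation [6], which turns (P) into a linear program when $p=1$. The level sets of $r$ are polyhedra, so (P) also has bases and pivots. One may therefore ask whether the analogy extends from duality to the simplex method, as it does for a single ratio [6, 14]. We show that it does not, however the pivots are chosen.

For a pointed polyhedron the shortest edge path between two vertices has at most quasi-polynomial length. This was proved by Kalai and Kleitman [10] and recently refined by Liu, Ge and Ye [13]. In fixed dimension the length is at most linear in the number of facets [11, 12]. The published lower bounds, which stem from the example of Santos [16], are linear, and the polynomial Hirsch conjecture asserts a polynomial upper bound. Black and Xue [4] proved an exponential lower bound for the restricted class of coherent paths.

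Closest to our result are the exponential lower bounds for the active-set method under every pivot rule, due to Disser and Mosis [9] and to Bach, Disser, Huiberts and Mosis [2]. They concern the maximization of nonconcave functions, and they count only paths that move in improving directions. Their polytopes are combinatorial cubes, which have short paths. Here the objective is quasiconvex and is minimized, and the primal bound also covers paths that are not monotone.

Our construction borrows two ideas. The self-similarity of polygonal approximations to a circle or a parabola is used in [2, 3, 18] and is related to deformed products [1]. A recursion in which a few copies of an instance multiply the number of breakpoints by a large factor occurs in Carstensen's work on parametric shortest paths [5]. The added difficulty is to control *every* feasible basis of a family of polyhedra which, being level sets, must be nested.

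Pivots are defined in Section 2, in a way that admits long steps and block exchanges. Section 3 constructs a parametric system whose feasible bases determine the digits of the parameter. In Section 4 this system is turned into a program (P) over a simplex. For each $k$, a fixed number of variables, at most $3^k$, suffices to force $\Omega(p^k)$ pivots from a given vertex. With $p\le 5n^2$ one can force $n^{\log_3 n}$ pivots for infinitely many $n$. Thus the analogue of the polynomial Hirsch conjecture is false for (P). Section 5 extends the superpolynomial bound to those paths in the dual of [7] that do not fall below their starting value. Section 6 makes the comparison with a common denominator. No claim is made about the diameter of polytopes, or about methods such as [8, 15] that do not proceed by pivots.

We write $K=\{x\in\mathbb R^n\mid x\ge0,\ Cx\le\gamma\}$, where $C$ has $m$ rows. The vectors of numerators and denominators are $Ax+\alpha$ and $Bx+\beta$, and $e$ is a vector of ones. The Fibonacci numbers are $F_0=0$, $F_1=1$, $F_{j+1}=F_j+F_{j-1}$; they satisfy $2^{k-1}\le F_{2k}\le 3^{k-1}$ for $k\ge1$. All programs below satisfy the two assumptions of [7]:

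(H₁) $K$ is nonempty;

(H₂) $Bx+\beta>0$ on $K$.

## 2. Pivots and paths

We call $(x,\lambda)$ a *feasible pair*, of *level* $\lambda$, if

$$Ax+\alpha\le\lambda(Bx+\beta),\qquad Cx\le\gamma,\qquad x\ge0. \tag{2.1}$$

It is *optimal* if $\lambda=v(P)$. For fixed $\lambda$, (2.1) consists of $p+m+n$ linear inequalities in $x$. In any linear system in $n$ variables, a *basis* is a set of $n$ inequalities with linearly independent gradients. It is *feasible* if the point at which all of them are active satisfies the whole system.

A simplex method for (P) lowers $\lambda$ while keeping a basis active, and makes an exchange when another inequality blocks further progress. We allow considerably more.

Let $q\ge0$ be an integer. A step from a feasible pair $(x',\lambda')$ to a feasible pair $(x'',\lambda'')$ with $\lambda''<\lambda'$ is a *$q$-pivot* if some $n-q$ inequalities of (2.1) are active at both pairs and are linearly independent at one or both of the two levels. A *$q$-path* is a finite sequence of feasible pairs in which every step that lowers $\lambda$ is a $q$-pivot. Its *length* is the number of these steps.

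Ordinary pivots correspond to $q=0$. Nothing is required between the two levels, so a pivot may pass over an infeasible stretch. Steps that do not lower $\lambda$ are unrestricted and are not counted. In particular, degenerate pivots are free, and so is the choice of the best vertex of the current level set.

**Lemma 2.1.** *If* H₁ *and* H₂ *hold and $K$ is compact, then every feasible pair is joined to an optimal pair by a $0$-path. For fixed $n$ and $m$ its length can be taken to be $O(p^{n+1})$.*

**Proof.** By Cramer's rule, the feasible bases at level $\lambda$ are determined by the signs of the minors of orders $n$ and $n+1$ of the augmented matrix of (2.1). These are $O(p^{n+1})$ polynomials in $\lambda$ of degree at most $n+1$. The zeros of those that are not identically zero divide the range between $v(P)$ and the starting level into $O(p^{n+1})$ intervals.

Some basis is feasible throughout the interior of each interval. By compactness its solution has a limit point at either end, where the same inequalities are active. Hence the interval is crossed by two $0$-pivots through an interior level. Consecutive intervals are linked by a step at constant level. □

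## 3. An auxiliary parametric system

Fix integers $k\ge1$ and $N\ge2$, and put

$$M=N+2,\qquad \rho_k=\frac1{40M^3},\qquad \rho_j=\rho_{j+1}^4\quad(1\le j<k).$$

We attach digits to a real parameter $t$. Let $s_1=t$ and $T_1=[0,M]$. For $1\le j\le k$, let $T_{j+1}$ consist of those $t\in T_j$ for which $s_j\in[w_j,\,w_j+M\rho_j]$ for some $w_j\in\{1,\dots,N\}$. This $w_j$ is unique and is called the $j$th *digit* of $t$. On $T_{j+1}$ put

$$s_{j+1}=(s_j-w_j)/\rho_j\in[0,M].$$

For $w\in\{1,\dots,N\}^k$, let $t_w$ be the point of $T_{k+1}$ with digits $w$ and with $s_{k+1}=1$. At this point $1\le s_{j+1}\le M-1$ for every $j$, that is,

$$w_j+\rho_j\le s_j\le w_j+(M-1)\rho_j\qquad(1\le j\le k). \tag{3.1}$$

### 3.1. Construction

A convex function $\varphi:\mathbb R\to\mathbb R$ with finitely many affine pieces is *admissible* if its slopes lie in $[-3M,3M]$ and $-2\le\varphi\le M^2$ on $[0,M]$. For a piece $\ell$ of $\varphi$, let $I(\ell)$ be the interval on which $\ell=\varphi$.

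For $\theta\in\{-1,0,1\}$ define

$$h^\theta(s)=\operatorname*{Max}_{1\le i\le N}\bigl\{s^2-(s-i)^2+\tfrac{\theta}{4}(s-i)\bigr\}.$$

We write $h^\pm$ for $h^{\pm1}$. The $i$th term is affine in $s$, with slope $2i+\theta/4$. So $h^\theta$ is convex and increasing, with $h^\theta(0)\ge-5/4$ and $h^\theta(M)\le M^2$. It is therefore admissible.

The $i$th term also equals $s^2+\theta^2/64-(s-i-\theta/8)^2$, and hence it is the largest term on $[i,i+1/4]$. Since $M\rho_j\le1/4$, it follows that

$$h^\theta(s_j)-s_j^2=-\rho_j^2s_{j+1}^2+\tfrac{\theta}{4}\rho_js_{j+1}\qquad(t\in T_{j+1}). \tag{3.2}$$

We now define systems of linear inequalities $E_j$ and $G_j(\varphi)$, for $1\le j\le k$ and $\varphi$ admissible. Each has an *output*, which is an affine function of its variables. Only the right-hand sides and the constant term of the output may depend on $t$. The *product* of several systems is obtained by writing them on disjoint sets of variables. Let $\omega$ be any number with $0<\omega\le\rho_1^4$.

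The system $E_1$ has no variables and no inequalities, and its output is $-t^2$. The system $G_1(\varphi)$ has one variable $\xi$, the output $\xi+t^2$, and the inequalities

$$\xi\ge\frac{\ell(t)-t^2}{1+\omega t}\qquad(\ell\text{ a piece of }\varphi). \tag{3.3}$$

We always assume $1+\omega t>0$.

The system $E_{j+1}$ is the product of $G_j(h^0)$ and $E_j$. If their outputs are $y^0$ and $z$, its output is $(y^0+z)/\rho_j^2$.

To obtain $G_{j+1}(\varphi)$, take the product of $G_j(h^+)$, $G_j(h^-)$ and $E_j$, with outputs $y^+$, $y^-$ and $z$. Put

$$y=\frac{y^++y^-+2z}{\rho_j^2}-3,\qquad \sigma=\frac{2(y^+-y^-)}{\rho_j},$$

take $y$ as the output, and add the inequalities

$$y\ge\ell(\sigma)\qquad(\ell\text{ a piece of }\varphi). \tag{3.4}$$

Here $y$ and $\sigma$ are abbreviations, not new variables. We call (3.3) and (3.4) the *top inequalities* of $G_1(\varphi)$ and $G_{j+1}(\varphi)$ respectively. The cuts (3.4) are designed to remove every vertex of the product, while being so shallow that $\sigma$ is almost constant on the faces they create.

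Three properties follow by induction.

(a) Every output has positive coefficients on the variables of its system. So does $y-\ell(\sigma)$, because its coefficients on $y^\pm$ are at least $(1-6M\rho_j)/\rho_j^2>0$ and its coefficient on $z$ is $2/\rho_j^2$.

(b) The terms $t^2$ cancel in the first step of the recursion. Hence the inequalities (3.4) involve neither $t$ nor $\omega$.

(c) Every variable occurs in an inequality (3.3). Together with (a), this shows that each system defines a nonempty pointed polyhedron on which the output attains its minimum at a vertex.

**Lemma 3.1.** *Let $1\le j\le k$, let $t\in T_j$ and let $\varphi$ be admissible. Then*

(i) *at every vertex of $E_j$ the output is within $\rho_j^3$ of $-s_j^2$;*

(ii) *at every vertex of $G_j(\varphi)$ the output is within $\rho_j^3$ of $\varphi(s_j)$;*

(iii) *every feasible basis of $G_j(\varphi)$ contains a top inequality, and if it contains the one indexed by $\ell$, then $s_j$ is within $\rho_j^3$ of $I(\ell)$.*

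*For $j=1$, assertion* (iii) *holds for all $t$ with $1+\omega t>0$.*

**Proof.** For $j=1$, (i) and (iii) are immediate. The only vertex of $G_1(\varphi)$ is $\xi=(\varphi(t)-t^2)/(1+\omega t)$. For $t\in[0,M]$ its output differs from $\varphi(t)$ by at most $(M^2+2)M\omega\le\rho_1^3$, which is (ii).

Assume the lemma for some $j<k$. Let $t\in T_{j+1}$, and write $\rho=\rho_j$ and $s=s_{j+1}$. A vertex of a product consists of vertices of the factors. By (3.2) with $\theta=0$, the output at a vertex of $E_{j+1}$ is therefore within $2\rho\le\rho_{j+1}^3$ of $-s^2$. This proves (i).

Now consider any solution of the product used to define $G_{j+1}(\varphi)$, and write

$$y^\pm=h^\pm(s_j)+\delta^\pm,\qquad z=-s_j^2+\delta.$$

By (c) and the induction hypothesis, each of $\delta^+,\delta^-,\delta$ is at least $-\rho^3$. From (3.2),

$$y=-3-2s^2+\frac{\delta^++\delta^-+2\delta}{\rho^2},\qquad \sigma=s+\frac{2(\delta^+-\delta^-)}{\rho}. \tag{3.5}$$

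Moreover

$$|\delta^+-\delta^-|\le(\delta^++\rho^3)+(\delta^-+\rho^3)+2(\delta+\rho^3)=\rho^2(y+3+2s^2+4\rho).$$

Hence every solution of the product satisfies

$$|\sigma-s|\le2\rho\,(y+2M^2+4). \tag{3.6}$$

At a vertex of the product, $|\delta^\pm|$ and $|\delta|$ are at most $\rho^3$. Then (3.5) gives $y\le-3+4\rho$ and $|\sigma-s|\le4\rho^2$, so that

$$\varphi(\sigma)\ge-2-12M\rho^2>y.$$

Thus (3.4) excludes every vertex of the product. It follows that every feasible basis of $G_{j+1}(\varphi)$ contains a top inequality.

Let a feasible basis contain the top inequality indexed by $\ell$. At its vertex $\ell(\sigma)=y\ge\varphi(\sigma)$, so $\sigma\in I(\ell)$ and

$$y=\varphi(\sigma)\le M^2+3M|\sigma-s|.$$

Substituting this in (3.6), and using $6M\rho\le1/2$ and $M\ge4$, we obtain

$$|\sigma-s|\le4\rho(3M^2+4)\le13M^2\rho,\qquad |y-\varphi(s)|\le39M^3\rho.$$

Finally $39M^3\rho=39M^3\rho_{j+1}^4\le\rho_{j+1}^3$. This proves (ii) and (iii). □

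### 3.2. Feasible bases

For $1\le j\le k$ and $1\le i\le N$ let

$$J_j(i)=\bigl[\,i+\tfrac12\rho_j,\ i+(M-\tfrac12)\rho_j\,\bigr].$$

Let $\chi_j(s)$ be the average distance from $s$ to the $2N$ endpoints of $J_j(1),\dots,J_j(N)$. Then $\chi_j$ is admissible, and its breakpoints are exactly these endpoints. Let $S$ be the product of $G_1(\chi_1),\dots,G_k(\chi_k)$.

By induction, $G_j(\varphi)$ has $F_{2j-1}$ variables and $F_{2j}$ groups of inequalities of the form (3.3) or (3.4), while $E_j$ has $F_{2j-2}$ variables and $F_{2j-1}-1$ groups. In $S$ each group has at most $2N+1$ members. Hence $S$ has $F_{2k}$ variables and at most

$$(2N+1)(F_{2k+1}-1)\le5NF_{2k}$$

inequalities.

**Theorem 3.2.** *Let $-1/\omega<t'\le t''$. If some basis of $S$ is feasible at both $t'$ and $t''$, then $[t',t'']$ contains at most one of the $N^k$ points $t_w$.*

**Proof.** Suppose that $t'\le t_w\le t''$. We show by induction on $j$ that $t'$ and $t''$ lie in $T_{j+1}$ and have the digits $w_1,\dots,w_j$. For $j=k$ this means that $w$ is determined by $t'$, which proves the theorem.

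If $j>1$, assume the statement for $j-1$. Then $s_j$ is given at $t'$, $t_w$ and $t''$ by the same increasing affine function of $t$. This is also true for $j=1$.

The given basis contains a basis of $G_j(\chi_j)$ that is feasible at $t'$ and at $t''$. By Lemma 3.1(iii), there is a piece $\ell$ of $\chi_j$ such that $s_j(t')$ and $s_j(t'')$ are both within $\rho_j^3$ of $I(\ell)$. The same then holds for the intermediate value $s_j(t_w)$.

Since $\rho_j^3<\rho_j/2$, (3.1) shows that $I(\ell)$ meets the interior of $J_j(w_j)$. Therefore $I(\ell)=J_j(w_j)$. Consequently $s_j(t')$ and $s_j(t'')$ lie in $[w_j,\,w_j+M\rho_j]$, as required. □

## 4. Paths in the primal problem

The polyhedra defined by $S$ are not nested. We obtain level sets from them by shrinking them and moving them rapidly in the direction $e$.

### 4.1. The ratios

Let $q\ge0$, and take the product of $q+2$ copies of $S$. It has $n=(q+2)F_{2k}$ variables $\xi_1,\dots,\xi_n$. By (a) and (b), after scaling, each of its inequalities has one of the forms

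$$\xi_\nu\ge\frac{c+c't-t^2}{1+\omega t}, \tag{4.1}$$

$$\langle a,\xi\rangle\ge b,\qquad\text{where } a\ge0,\ \langle a,e\rangle=1. \tag{4.2}$$

The data $a,b,c,c'$ do not depend on $t$ or $\omega$. Let $1/\varepsilon$ be the least integer that is at least $\rho_1^{-4}$ and at least all the numbers $|b|,|c|,|c'|$. Put $\kappa=1/(8n)$ and $\omega=\kappa\varepsilon$.

With (4.1) and (4.2) we associate, respectively, the ratios

$$\frac{f(x)}{g(x)}=\frac{1+\kappa\varepsilon^2c-x_\nu}{1+\kappa\varepsilon c'+\kappa(1-x_\nu)},\qquad\quad \frac{f(x)}{g(x)}=\frac{1+\kappa\varepsilon^2b-\langle a,x\rangle}{1}. \tag{4.3}$$

Make the substitution

$$\lambda=-\varepsilon t,\qquad x=(1-\lambda)e+\kappa\varepsilon^2\xi.$$

Then $1+\omega t=1-\kappa\lambda$, and expansion gives, respectively,

$$\lambda g-f=\kappa\varepsilon^2\bigl[(1+\omega t)\xi_\nu+t^2-c-c't\bigr],\qquad \lambda g-f=\kappa\varepsilon^2\bigl[\langle a,\xi\rangle-b\bigr]. \tag{4.4}$$

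Thus, for $\lambda<1/\kappa$, the inequalities $f\le\lambda g$ are positive multiples of (4.1) and (4.2).

**Theorem 4.1.** *Let $k\ge1$, $N\ge2$ and $q\ge0$ be integers, and let $n=(q+2)F_{2k}$. The program* (P) *with the ratios* (4.3) *and with*

$$K=\{x\in\mathbb R^n\mid x\ge0,\ \langle e,x\rangle\le2n\}$$

*has $p$ ratios, where $N\le p\le5nN$, and its coefficients are rational numbers of $O(n^2\log N)$ bits. Furthermore:*

(i) *$3/4\le g_i\le5/4$ and $r<3/2$ on $K$, while $r(0)>0$ and $r(2e)\le-3/4$;*

(ii) *there are $N^k$ distinct numbers $\lambda_w\in(-1/8,0)$ such that the closed interval between the two levels of any $q$-pivot contains at most one of them;*

(iii) *every $q$-path from a level $\lambda\ge0$ to a level $\lambda\le-1/8$ has length at least $N^k$. In particular this holds for every $q$-path from $(0,r(0))$ to an optimal pair.*

**Proof.** The upper bound on $p$ follows from Section 3.2, and $G_1(\chi_1)$ alone gives $p\ge N$. The outputs have integer coefficients, and step $j$ of the recursion multiplies the largest absolute value of a coefficient by at most $7\rho_j^{-2}$. Since $\log(1/\rho_j)=4^{k-j}\log(40M^3)$, these coefficients have $O(4^k\log N)$ bits. The same holds for the pieces of $h^\theta$ and $\chi_j$, and hence for $a,b,c,c'$ and $\varepsilon$. As $4^{k-1}\le n^2$, the bound on the size follows.

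(i) On $K$ we have $|1-x_\nu|\le2n-1$, so $|g_i-1|\le2n\kappa=1/4$. Each numerator differs from $1-x_\nu$ or from $1-\langle a,x\rangle$ by at most $\kappa\le1/16$. It is therefore at most $17/16$ on $K$, positive at $0$, and at most $-15/16$ at $2e$. This gives (i).

(ii) Put $\lambda_w=-\varepsilon t_w$. These numbers lie in $(-1/8,0)$, because $0<t_w\le M$ and $\varepsilon\le\rho_1^4$. Consider a $q$-pivot from $(x',\lambda')$ to $(x'',\lambda'')$ with $\lambda''\le\lambda_w\le\lambda'$ for some $w$. Let $R$ be its set of $n-q$ independent inequalities active at both pairs.

Since $\lambda''<0$, all numerators are negative at $x''$. By (c) this gives $x''>0$, so $R$ contains no inequality $x_\nu\ge0$. At most one member of $R$ is $\langle e,x\rangle\le2n$. Hence at least $n-q-1$ members come from ratios. By (4.4) their gradients are multiples of the gradients of the corresponding inequalities (4.1) and (4.2), which are therefore independent too.

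If each of the $q+2$ copies of $S$ supplied fewer than $F_{2k}$ of them, there would be at most $n-q-2$. So one copy supplies a whole basis of $S$.

Some ratio is active at $(x',\lambda')$, whence $\lambda'<3/2<1/\kappa$ by (i). Now (4.4) shows that this basis is feasible at both $t'=-\lambda'/\varepsilon$ and $t''=-\lambda''/\varepsilon$. Theorem 3.2 yields (ii).

(iii) For each $w$ take the first step of the path that ends below $\lambda_w$. It lowers the level, so it is a $q$-pivot, and its interval contains $\lambda_w$. By (ii) these $N^k$ steps are distinct. The last assertion follows from (i). □

Since $v(P)\le-3/4$, the same number of pivots is needed merely to come within $1/2$ of the optimal value.

The strong positivity assumption $B\ge0$, $\beta>0$ of [7] does not help. It holds after the substitution $x=3ne-\tilde x$, and the added inequalities $\tilde x\ge0$ are never active.

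### 4.2. Rates of growth

**Corollary 4.2.** *There are programs* (P) *over a simplex, satisfying* H₁ *and* H₂ *and having data of size polynomial in $n$ and $p$, for which the paths from $(0,r(0))$ to an optimal pair behave as follows.*

(i) *For each $k\ge1$, with $n=2F_{2k}$ fixed and for arbitrarily large $p$, every $0$-path has length at least $(p/(5n))^k$.*

(ii) *For infinitely many $n$, with $p\le5n^2$, every $0$-path has length at least $n^{\log_3n}$.*

(iii) *For each $\delta\in(0,1)$ there is a $c_\delta>0$ such that for infinitely many $n$, with $p\le5n^2$, every $q$-path with $q\le n^{1-\delta}$ has length at least $n^{c_\delta\log n}$.*

**Proof.** (i) Take $q=0$ in Theorem 4.1 and let $N$ grow.

(ii) Take $q=0$ and $N=n=2F_{2k}$. Then $n\le3^k$, so $N^k\ge n^{\log_3n}$.

(iii) Fix an integer $L>1/\delta$. Apply Theorem 4.1 with $q_0=F_{2k}^{\,L-1}$ in place of $q$, and with $N=n$. Then $n\le3F_{2k}^{\,L}\le3^{kL}$. Hence $k\ge(\log_3n)/L$, and $q_0\ge n^{1-\delta}$ for large $k$. Every $q$-path with $q\le q_0$ is a $q_0$-path. □

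By (iii), the obstruction persists for methods that move in faces of dimension up to $n^{1-\delta}$, or that exchange that many inequalities at once.

## 5. Paths in the dual problem

One might hope to avoid a long primal path by solving the dual. Under H₁ and H₂, it is shown in [7] that $v(P)$ is the value of the program

$$\text{(D)}\qquad \operatorname{Sup}\bigl\{\lambda\ \big|\ \langle\lambda\beta-\alpha,u^*\rangle+\langle\gamma,w^*\rangle\le0,\ \ (\lambda B^T-A^T)u^*-C^Tw^*\le0,\ \ u^*\ge0,\ w^*\ge0,\ u^*\ne0\bigr\}.$$

For fixed $\lambda$ the inequalities are homogeneous in $p+m$ variables, so a basic solution is determined, up to scaling, by $p+m-1$ of them.

A *dual $q$-pivot* is a step between feasible triples $(\lambda,u^*,w^*)$ that raises $\lambda$ and for which some $p+m-1-q$ inequalities are active at both triples and independent at one or both levels. A *dual $q$-path* is a finite sequence of feasible triples in which every step that raises $\lambda$ is a dual $q$-pivot, and in which $\lambda$ never falls below its starting value. Its length is the number of pivots.

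**Theorem 5.1.** *Let $k\ge1$, $N\ge2$ and $q\ge0$ be integers, and let $n_0=(q+3)F_{2k}$. There is a program* (P) *satisfying* H₁ *and* H₂*, with $m=1$, with $O(n_0N)$ variables and ratios, and with coefficients of $O(n_0^2\log N)$ bits, such that*

(i) (P) *and* (D) *have optimal solutions;*

(ii) *from a certain basic solution of* (P)*, every $q$-path to an optimal pair has length at least $N^k$;*

(iii) *from a certain basic solution of* (D)*, every dual $q$-path to an optimal triple has length at least $N^k$.*

**Proof.** Let (P₀) be the program of Theorem 4.1 with $q+1$ in place of $q$. Denote its ratios by $f_i/g_i$ $(1\le i\le p_0)$, its objective by $r_0$, and its simplex by $K_0$. Let $x^0=0,x^1,\dots,x^{n_0}$ be the vertices of $K_0$.

Let (P) have the variables $(x,\eta)\in K_0\times\mathbb R_+^{p_0}$ and the ratios

$$\frac{4f_i(x)+g_i(x)}{g_i(x)}\qquad(1\le i\le p_0), \tag{5.1}$$

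$$\frac{\frac14-\sum_if_i(x^\nu)\eta_i}{1+\sum_ig_i(x^\nu)\eta_i}\qquad(0\le\nu\le n_0). \tag{5.2}$$

The assumptions and the size bounds clearly hold. Write $u^*=(u,\pi)$, where $u$ belongs to (5.1) and $\pi$ to (5.2). The first inequality of (D) couples $(u,w^*)$ with $\pi$, and the contribution of $\pi$ to it is $(\lambda-\frac14)\langle e,\pi\rangle$. Every other inequality involves only $(u,w^*)$ or only $\pi$. Those of the second kind are

$$\pi\ge0,\qquad\sum_\nu\bigl(f_i(x^\nu)+\lambda g_i(x^\nu)\bigr)\pi_\nu\le0\quad(1\le i\le p_0). \tag{5.3}$$

For $\pi\ne0$ put $x(\pi)=\sum_\nu\pi_\nu x^\nu/\langle e,\pi\rangle$. Then (5.3) is the system (2.1) of (P₀) for the pair $(x(\pi),-\lambda)$, written in barycentric coordinates.

(i) At $(x,\eta)=(2e,0)$ the ratios (5.1) are at most $-2$ and the ratios (5.2) equal $1/4$. On the other hand, (D) has the feasible solution with $\lambda=1/4$, $u=0$, $w^*=0$ and $x(\pi)=2e$. Both are therefore optimal, and $v(P)=1/4$.

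(ii) Start at $(x,\eta)=(0,0)$ with $\lambda=4r_0(0)+1$. Each inequality of (P) involves only $x$ or only $\eta$. Among $n_0+p_0-q$ independent ones, at least $n_0-q$ involve $x$. Hence the map

$$(x,\eta,\lambda)\mapsto\bigl(x,(\lambda-1)/4\bigr)$$

sends a $q$-path to a $(q+1)$-path of (P₀) of the same length. If the former ends at an optimal pair, the latter leads from level $r_0(0)>0$ to level $-3/16$. Theorem 4.1(iii) applies.

(iii) Start at $\lambda=-r_0(0)$, $u=0$, $w^*=0$, $\pi=(1,0,\dots,0)$. This triple is feasible and basic. Along a dual path from it, $\lambda>-3/2$.

It follows that $\pi\ne0$ at every triple of the path. Otherwise $(\lambda,u,w^*)$ would be feasible for the dual of the program formed by (5.1) alone over $K_0$, whose value is at most $-2$. So every triple yields a feasible pair $(x(\pi),-\lambda)$ of (P₀).

A dual $q$-pivot has $p_0+n_0+1-q$ independent inequalities active at both ends. At most $p_0+1$ of them involve only $(u,w^*)$, and at most one is the coupling inequality. Hence at least $n_0-q-1$ belong to (5.3).

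At the level where they are independent, they remain independent as inequalities in $x(\pi)$. Indeed, otherwise a nontrivial combination of these linear forms would be constant on the hyperplane $\langle e,\pi\rangle=1$. It vanishes at one point of that hyperplane, so it would vanish identically.

Thus a dual $q$-path to an optimal triple gives a $(q+1)$-path of (P₀) of the same length, from level $r_0(0)$ to level $-1/4$. Theorem 4.1(iii) applies again. □

For fixed $q$ and $N=n_0$, both lower bounds are superpolynomial in the size of the program.

## 6. A common denominator

For comparison, we record what the known diameter bounds give when the transformation of [6] is available.

**Theorem 6.1.** *Assume that* H₁ *and* H₂ *hold, that $K$ is compact, that $n\ge2$, and that $g_1=\dots=g_p=g$. Then every feasible pair is joined to an optimal pair by a $0$-path of length at most $1+2^{n-2}(p+m+n)$.*

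**Proof.** The projective map $x\mapsto(x,1)/g(x)$ sends $K$ onto a polytope and makes all the ratios affine. It sends the set of feasible pairs onto a pointed polyhedron of dimension at most $n+1$ with at most $p+m+n$ facets. It preserves active inequalities and their independence, so a descending edge of this polyhedron is a $0$-pivot.

Let $x^0$ be a vertex of $K$. A free step and at most one pivot lead to $(x^0,r(x^0))$, whose image is a vertex. For $d\ge3$, a pointed polyhedron of dimension at most $d$ with $L$ facets has diameter at most $2^{d-3}L$ [11, 12]. Applying this with $d=n+1$ gives the result. □

Already for $n=6$, Corollary 4.2(i) gives programs that need $\Omega(p^2)$ pivots. The proof of Theorem 4.1(i)–(iii) works for every smaller $\kappa>0$. So the linear bound of Theorem 6.1 fails for denominators arbitrarily close to the constant $1$ on $K$.

The true worst case is not determined here. For $n=2F_{2k}$ and $m=1$, the exponent of $p$ lies between $k$, which is about $0.72\log_2n$, and the value $n+1$ of Lemma 2.1. We do not know whether (P) admits a quasi-polynomial upper bound like that of [10].
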